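\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{assumption}[propo]{Assumption}
\newtheorem{thm}[propo]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[propo]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\reg}{\mathsf{reg}}
\newcommand{\Regret}{\mathsf{Regret}}
\newcommand{\hnu}{\widehat{\nu}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Leave-One-Out Analysis of Multi-Product Dynamic Pricing\\ with Heterogeneous Price Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

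\begin{document}
\maketitle

\begin{abstract}
We revisit the pricing of several products with $d$-dimensional features under an unknown Multinomial Logit (MNL) choice model. Javanmard, Nazerzadeh and Shao introduced the M3P policy for this problem and stated a regret bound of $O(\log(Td)(\sqrt T+d\log T))$ over $T$ periods. We give a short proof that M3P loses $O(\sqrt T)$ in its exploitation periods and $O(d\sqrt T)$ in its exploration periods. For every fixed $d$, this is their theorem with the logarithms removed. The proof combines one Taylor expansion with a leave-one-out comparison. It uses no concentration inequality and no assumption on the feature covariance. We also show that the factor $d$ is exact for M3P, and that no policy satisfies the original bound uniformly in $d$.
\end{abstract}

\section{Introduction}
A traveler who searches a booking site sees a handful of listings, each with many attributes and a price chosen by the platform. The platform observes which listing is booked, if any, and must infer from this how attributes and prices affect demand. Experimenting with prices speeds up the inference, but each experiment gives up some revenue.

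Javanmard, Nazerzadeh and Shao~\cite{JNS} model this situation by an MNL choice model in which both the appeal of a product and its price sensitivity are linear in its features. Their policy, M3P, alternates between random prices and prices that are optimal for a maximum likelihood (ML) estimate. Their main theorem states that its regret is
\begin{equation}\label{eq:JNS}
O\big(\log(Td)\,(\sqrt T+d\log T)\big).
\end{equation}

In this work, we show by an elementary argument that the worst-case regret of M3P has exact order $\min\{T,d\sqrt T\}$ when utilities are bounded. For fixed $d$ this proves \eqref{eq:JNS} and improves on it. If \eqref{eq:JNS} is instead read as holding for all $d$ and $T$ with one constant, then it is false: at $T=d^2$ the regret has order $d^2$, while \eqref{eq:JNS} has order $d\log^2d$. The discrepancy arises in \cite[Appendix A.1]{JNS}, where a bound for the estimated optimal prices is also applied to the periods with random prices. For the exploitation periods, to which that argument is addressed, we obtain $O(\sqrt T)$ uniformly in $d$, under the same utility bound as is used there.

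\subsection{Related Work}
Cycles of exploration followed by linearly growing exploitation phases, and lower bounds based on uninformative prices, go back to Broder and Rusmevichientong~\cite{BR}. For a single product with features, \cite{XW} and \cite{ZJY} identify $\sqrt{dT}$ as the optimal regret up to logarithms. The explore-then-commit analysis of \cite{ZJY} is the closest to ours after \cite{JNS}. It reduces regret to prediction error, which it controls by a tail bound for the ML estimator and matrix concentration, assuming a nonsingular feature covariance and a long enough horizon.

For several products, Goyal and Perivier~\cite{GP} obtain $O(d\sqrt T\log T)$ with adversarial features. They also work with prediction error, and use an online Newton method, self-concordance and a martingale Bernstein inequality. The papers \cite{ECR,ZHSBZ} choose assortments together with prices by means of confidence regions, with rates $\widetilde O(d\sqrt T)$ and $\widetilde O(\sqrt{dT})$ respectively. These works treat other policies in more general settings. We know of no analysis of M3P itself other than \cite{JNS}.

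Our estimation step adapts the average stability argument of Gonen and Shalev-Shwartz~\cite{GS}, which builds on Koren and Levy~\cite{KL}. Leverage scores play the same role in \cite{FW,AG}. That argument is not ours, and we prove in full the version needed here, for vector-valued utilities and consideration sets of unequal sizes. The form of the optimal MNL prices is also known~\cite{GW,JNS}.

\subsection{Contributions and Challenges}
The main difficulty in analyzing M3P is that the likelihood controls the error on past products, whereas regret is incurred on new ones. In \cite{JNS} this gap is bridged by estimating the parameter vector itself. That route needs the matrix Freedman inequality, concentration of the sample covariance, a lower bound on its smallest eigenvalue, a burn-in period, and a separate treatment of failure events.

We avoid all five by using the symmetry between a new exploration period and a past one. What remains is a deterministic inequality in which the dimension enters as the rank of a matrix. On the pricing side, we apply Taylor's theorem once, to the revenue loss as a function of the estimated utility coefficients. This replaces the separate calculations of the derivatives of the pricing function and of the Hessian of the revenue.

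The whole proof of the upper bound consists of Appendices~\ref{app:upper}, \ref{app:price}, \ref{app:plugin} and~\ref{app:est}. The remaining arguments show that it is sharp.

\section{Model}
In period $t$, a customer considers $m_t\in\{1,\dots,N\}$ products. The sizes $m_t$ form an arbitrary fixed sequence.\footnote{Random sizes that are independent of the features, the choice noise and the seller's randomization are covered by conditioning.} The features $x_{it}$ are drawn independently from an unknown distribution $\cD$ on $[-1,1]^d$. The seller sees them and posts prices $p_{it}\ge0$. The customer then buys product $i$ with probability
\begin{equation}\label{eq:mnl}
q_i(u)=\frac{e^{u_i}}{1+\sum_{\ell}e^{u_\ell}},\qquad\text{where } u_i=\ip{x_{it}}{\theta_0}-\ip{x_{it}}{\gamma_0}\,p_{it},
\end{equation}
and buys nothing with probability $q_\emptyset=1-\sum_iq_i$. The unknown parameter $\nu_0=(\theta_0,\gamma_0)$ lies in a known compact convex set $\cK\subset\R^{2d}$. As in \cite{JNS}, price sensitivities are bounded away from zero.

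\begin{assumption}\label{ass}
There is $L_0>0$ with $\ip{x}{\gamma_0}\ge L_0$ for all $x$ in the support of $\cD$.
\end{assumption}

Let $M$ be an upper bound on $|\ip x\theta|$ and $|\ip x\gamma|$ over all $(\theta,\gamma)\in\cK$ and all $x$ in the support of $\cD$. In \cite{JNS}, $\cK$ is a ball of radius $W$ and the proofs take $M=W$. This is valid for the $\ell_1$ ball used in Appendix~D of that paper. For the Euclidean ball of its Section~2, one can always take $M=W\sqrt d$. Our upper bound covers both cases. Below, $\|\cdot\|$ is the Euclidean norm.

\section{Benchmark policy}
A period with $m$ products is described by its \emph{coefficients} $\omega=(a,b)\in\Omega_m=\R^m\times(0,\infty)^m$, where $a_i=\ip{x_{it}}{\theta_0}$ and $b_i=\ip{x_{it}}{\gamma_0}$. Prices $p$ earn the expected revenue $\rev_\omega(p)=\sum_ip_iq_i$, with $q$ evaluated at $u_i=a_i-b_ip_i$. The following identity gives the optimal prices together with the cost of missing them.

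\begin{propo}\label{prop:price}
For $\omega\in\Omega_m$, the equation
\begin{equation}\label{eq:B}
B=\sum_{i=1}^m b_i^{-1}e^{a_i-1-b_iB}
\end{equation}
has a unique solution $B(\omega)$, which is positive and smooth in $\omega$. Put $g_i(\omega)=1/b_i+B(\omega)$. Then for every $p\in\R^m$,
\begin{equation}\label{eq:identity}
B(\omega)-\rev_\omega(p)=\sum_{i=1}^m\frac{q_i}{b_i}\,(e^{s_i}-1-s_i),\qquad s_i=b_i\big(p_i-g_i(\omega)\big).
\end{equation}
In particular, $g(\omega)$ is the unique optimal price vector, and it earns $B(\omega)$.
\end{propo}

The proof is in Appendix~\ref{app:price}. Writing $\omega_t$ for the coefficients of period $t$, we define
\[
\reg_t=B(\omega_t)-\rev_{\omega_t}(p_t),\qquad \Regret(T)=\sup_{\nu_0}\ \sum_{t=1}^T\E[\reg_t],
\]
where the supremum is over $\nu_0\in\cK$ satisfying Assumption~\ref{ass}. Revenues are nonnegative, so \eqref{eq:B} gives
\begin{equation}\label{eq:P}
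0\le\reg_t\le B(\omega_t)\le P:=Ne^M/L_0 .
\end{equation}

\section{Multi-Product Pricing Policy (M3P)}
We recall the policy of \cite{JNS}. Time is divided into episodes $k=1,2,\dots$, and episode $k$ proceeds as follows.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\begin{enumerate}
\item \emph{Exploration.} For $d$ periods, draw all prices independently and uniformly from $[0,1]$.
\item \emph{Learning.} Let $\hnu^k=(\widehat\theta^k,\widehat\gamma^k)$ maximize over $\cK$ the likelihood of the choices made in the $kd$ exploration periods so far.
\item \emph{Exploitation.} For $k$ periods, post $p_t=g(\widehat\omega_t)$, where $\widehat\omega_t$ consists of the estimated coefficients $\ip{x_{it}}{\widehat\theta^k}$ and $\ip{x_{it}}{\widehat\gamma^k}$.
\end{enumerate}}}
\end{center}

Two details are left open in \cite{JNS}. The maximizer need not be unique, and we allow any fixed measurable rule that selects one from the exploration data. Also, $g(\widehat\omega_t)$ is undefined if some estimated sensitivity is not positive. In that case we allow any nonnegative prices.

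\section{Regret Analysis for M3P}
Our main result bounds the two phases separately.

\begin{thm}[Regret upper bound]\label{thm:upper}
Under the choice model \eqref{eq:mnl} and Assumption~\ref{ass}, there is a constant $C=C(M,L_0,N)$ with the following property. For all $d,T\ge1$ and all $\cD$, the expected regret of M3P up to time $T$ is at most $C\sqrt T$ over the exploitation periods and at most $Cd\sqrt T$ over the exploration periods. Hence
\[
\Regret(T)\le\min\{PT,\ 2Cd\sqrt T\}.
\]
In particular, $\Regret(T)=O\big(\log(Td)(\sqrt T+d\log T)\big)$ for every fixed $d$.
\end{thm}

The proof has two ingredients. The first says that the revenue loss is at most quadratic in the error of the coefficients, however large that error is.

\begin{lemma}\label{lem:plugin}
There is $c_1=c_1(M,L_0,N)$ such that $\reg_t\le c_1\|\widehat\omega_t-\omega_t\|^2$ in every exploitation period.
\end{lemma}

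The second bounds that error on a fresh product. For $\nu=(\theta,\gamma)$, let
\[
\err(\nu)=\E_{x\sim\cD}\big[\ip{x}{\theta-\theta_0}^2+\ip{x}{\gamma-\gamma_0}^2\big].
\]

\begin{propo}\label{prop:est}
There is $c_2=c_2(M,N)$ such that, for every $n\ge1$, the ML estimate $\hnu$ computed from $n$ exploration periods satisfies $\E[\err(\hnu)]\le c_2\,d/n$.
\end{propo}

With $n=kd$, each of the $k$ exploitation periods of episode $k$ costs $O(1/k)$, and there are $O(\sqrt T)$ episodes. Appendix~\ref{app:upper} carries out this count. We next show that the resulting bound is attained.

\begin{propo}\label{prop:tight}
Suppose $(0,L_0e_1)\in\cK$ and $m_t=1$ for all $t$. There is a distribution $\cD$ with $\E[xx^\top]=I$ under which M3P has $\Regret(T)\ge c\min\{T,d\sqrt T\}$ for all $T\ge1$, where $c>0$ depends only on $L_0$.
\end{propo}

Consequently, when $M=W\ge L_0$, Theorem~\ref{thm:upper} implies \eqref{eq:JNS} on every set of pairs $(d,T)$ on which \eqref{eq:JNS} holds with a uniform constant. Our last theorem applies to arbitrary policies.

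\begin{thm}[Regret lower bound]\label{thm:lower}
Suppose $L_0\le2$, $\cK\supseteq\{\nu:\|\nu\|_1\le5\}$, and $m_t=1$ for all $t$. Let $r\in\{1,2,4,\dots\}$ be at most $d$. There is a distribution $\cD$ with $\E[xx^\top]=I$ under which every policy has $\Regret(T)\ge c\sqrt{rT}$ for all $T\ge r^3$, where $c>0$ is an absolute constant.
\end{thm}

The case $r=1$ is the $\Omega(\sqrt T)$ lower bound of \cite{JNS}, here with no upper limit on prices. The case $r=d$, $T=d^3$ shows that no policy satisfies \eqref{eq:JNS} uniformly in $d$. Remark~\ref{rem} shows that M3P attains $O(\sqrt{dT})$ once its exploitation phases are lengthened.

\subsection{Proof Sketch for Theorem~\ref{thm:lower}}
We start from the utilities $b(1-p)$ used in \cite{JNS}, following \cite{BR}. The price $p=1$ is optimal for $b=2$ and reveals nothing about $b$. Identity \eqref{eq:identity} shows that distinguishing $b=2$ from $b=2+\epsilon$ costs regret of order $\epsilon^{-2}$, and that failing to do so costs order $\epsilon^2$ per period. We place $r$ copies of this problem on orthogonal feature vectors, each seen about $T/r$ times, and take $\epsilon^4$ of order $r/T$. Averaging over the $2^r$ instances is Assouad's method; a family of this kind is also used in \cite{ZJY}. The full proof is in Appendix~\ref{app:lower}.

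\begin{thebibliography}{99}\small
\bibitem{AG} N.~Agarwal and A.~Gonen. Optimal sketching bounds for exp-concave stochastic minimization. arXiv:1805.08268.
\bibitem{BR} J.~Broder and P.~Rusmevichientong. Dynamic pricing under a general parametric choice model. \emph{Operations Research}, 60(4):965--980, 2012.
\bibitem{ECR} Y.~E. Erginbas, T.~A. Courtade, and K.~Ramchandran. Online assortment and price optimization under contextual choice models. arXiv:2503.11819.
\bibitem{FW} J.~Forster and M.~K. Warmuth. Relative expected instantaneous loss bounds. \emph{Journal of Computer and System Sciences}, 64(1):76--102, 2002.
\bibitem{GW} G.~Gallego and R.~Wang. Multiproduct price optimization and competition under the nested logit model with product-differentiated price sensitivities. \emph{Operations Research}, 62(2):450--461, 2014.
\bibitem{GS} A.~Gonen and S.~Shalev-Shwartz. Average stability is invariant to data preconditioning. Implications to exp-concave empirical risk minimization. arXiv:1601.04011.
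\bibitem{GP} V.~Goyal and N.~Perivier. Dynamic pricing and assortment under a contextual MNL demand. arXiv:2110.10018.
\bibitem{JNS} A.~Javanmard, H.~Nazerzadeh, and S.~Shao. Multi-product dynamic pricing in high-dimensions with heterogeneous price sensitivity. arXiv:1901.01030.
\bibitem{KL} T.~Koren and K.~Levy. Fast rates for exp-concave empirical risk minimization. In \emph{Advances in Neural Information Processing Systems}, 2015.
\bibitem{XW} J.~Xu and Y.-X. Wang. Pricing with contextual elasticity and heteroscedastic valuation. arXiv:2312.15999.
\bibitem{ZHSBZ} Y.~Zhang, Y.~Han, H.~Shan, J.~Blanchet, and Z.~Zhou. Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008.
\bibitem{ZJY} Z.~Zhao, F.~Jiang, and Y.~Yu. Contextual dynamic pricing: Algorithms, optimality, and local differential privacy constraints. arXiv:2406.02424.
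\end{thebibliography}

\appendix

\section{Proof of Main Theorems}
\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Let $t$ be an exploitation period of episode $k$. Its features are independent of $\hnu^k$, so Lemma~\ref{lem:plugin} and Proposition~\ref{prop:est}, with $n=kd$, give
\[
\E[\reg_t]\le c_1m_t\,\E[\err(\hnu^k)]\le c_1c_2N/k .
\]
Thus each exploitation phase costs at most $c_1c_2N$. By \eqref{eq:P}, each exploration phase costs at most $Pd$, and the total regret is at most $PT$. Episode $K$ starts in period $1+\sum_{k<K}(k+d)\ge K(K+1)/2$, so at most $\sqrt{2T}$ episodes start by time $T$. The theorem follows with $C=\sqrt2\max\{P,c_1c_2N\}$.\qed

\begin{remark}\label{rem}
Suppose episode $k$ exploits for $kd$ periods instead of $k$. Then each episode costs at most $(P+c_1c_2N)d$, and at most $1+\sqrt{2T/d}$ episodes start by time $T$. Using \eqref{eq:P} when $T\le d$, we get $\Regret(T)=O(\sqrt{dT})$ for all $d$ and $T$, which matches Theorem~\ref{thm:lower}. For a single product, the benefit of rescaling the cycles with $d$ was observed in \cite{ZJY}.
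\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $\epsilon=\frac12(r/T)^{1/4}\le\frac12$. First consider one product with $a=b$. Let $\rho_0(p)$ and $\rho_1(p)$ be the regrets of a price $p\ge0$ when $b=2$ and $b=2+\epsilon$, respectively. Let $Q_0(p)$ and $Q_1(p)$ be the corresponding laws of the purchase decision. We claim that, with $\bar p=1-\epsilon/16$ and an absolute constant $c_3>0$,
\begin{gather}
\KL\big(Q_0(p);Q_1(p)\big)\le\tfrac12\epsilon^2\rho_0(p),\label{eq:kl}\\
\rho_0(p)\ge c_3\epsilon^2\ \text{ if }p\le\bar p,\qquad \rho_1(p)\ge c_3\epsilon^2\ \text{ if }p>\bar p.\label{eq:sep}
\end{gather}

For $b=2$ we have $B=1/2$ and $g=1$. With $s=2(p-1)$ and $q=1/(1+e^s)$, identity \eqref{eq:identity} gives
\[
\rho_0(p)=\tfrac q2(e^s-1-s)\ge\tfrac q4s^2\min\{1,e^s\}\ge q(1-q)(1-p)^2 .
\]
The divergence in \eqref{eq:kl} equals $\Lambda(u')-\Lambda(u)-\Lambda'(u)(u'-u)$, where $\Lambda(u)=\log(1+e^u)$, $u=2(1-p)$ and $u'=(2+\epsilon)(1-p)$. Since $\Lambda''$ decreases away from zero, it is at most $\frac12\Lambda''(u)(u'-u)^2=\frac12\epsilon^2q(1-q)(1-p)^2$. This proves \eqref{eq:kl}.

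For $b=2+\epsilon$, equation \eqref{eq:B} says that $z=b(1-g)$ solves $z+e^z-1=\epsilon$. Hence $0<z\le1/2$ and $\epsilon\le3z$, so $g\le1-\epsilon/8$. In each case of \eqref{eq:sep}, the price is therefore at least $\epsilon/16$ away from the relevant optimum, and $s=b(p-g)$ satisfies $|s|\ge\epsilon/8$. By \eqref{eq:B} we have $q/b=B(1-q)e^{-s}$, so the regret \eqref{eq:identity} equals
\[
B(1-q)\int_0^s\tau e^{-\tau}\,d\tau\ \ge\ \frac12\cdot\frac1{1+e^{5/2}}\cdot\frac{\min\{s^2,1\}}{2e}.
\]
Here we used $B\ge\rev(1)=1/2$ and $p\ge0$. This proves \eqref{eq:sep}.

Now let $H_1,\dots,H_r\in\{\pm1\}^r$ be the rows of the Sylvester--Hadamard matrix. They are orthogonal and have first entry $1$. Let $x=(H_J,\xi)$, where the \emph{type} $J$ is uniform on $\{1,\dots,r\}$ and $\xi$ consists of $d-r$ independent uniform signs. Then $\E[xx^\top]=I$. For $v\in\{0,1\}^r$, consider the instance
\[
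\theta_0=\gamma_0=2e_1+\frac\epsilon r\sum_{j=1}^rv_j\,(H_j,0).
\]
A product of type $j$ has $a=b=2+\epsilon v_j\ge L_0$. The second term above has Euclidean norm at most $\epsilon$, and hence $\ell_1$ norm at most $\epsilon\sqrt r\le1/2$. Therefore $\nu_0\in\cK$.

Fix a policy. Let $\prob_v$ be the law of the history in instance $v$, and let $R_j(v)$ be the expected regret incurred on products of type $j$. Let $v$ and $v'$ differ only in that $v_j=0$ and $v'_j=1$. By the chain rule and \eqref{eq:kl}, $\KL(\prob_v;\prob_{v'})\le\frac12\epsilon^2R_j(v)$. So either $R_j(v)\ge\epsilon^{-2}=4\sqrt{T/r}$, or, by Pinsker's inequality, the two laws are within total variation distance $1/2$. In the second case, since $x_t$ is independent of the past, the two laws of $p_t$ given $J_t=j$ are also within distance $1/2$. Then \eqref{eq:sep} yields
\[
R_j(v)+R_j(v')\ge\frac{c_3\epsilon^2}{r}\sum_{t=1}^T\Big(\prob_v(p_t\le\bar p\mid J_t=j)+\prob_{v'}(p_t>\bar p\mid J_t=j)\Big)\ge\frac{c_3}8\sqrt{T/r}.
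\]
Averaging over $v$ and summing over $j$, we find an instance with regret at least $\min\{2,c_3/16\}\sqrt{rT}$.\qed

\section{Proof of Proposition~\ref{prop:price}}\label{app:price}
The left side of \eqref{eq:B} minus its right side is negative at $B=0$ and has derivative at least $1$ in $B$. So there is a unique root, which is positive and, by the implicit function theorem, smooth in $\omega$.

Put $w_i=e^{a_i-b_ip_i}$. The definition of $s_i$ reads $p_i-B=(1+s_i)/b_i$, and \eqref{eq:B} reads $B=\sum_iw_ie^{s_i}/b_i$. Therefore
\[
\Big(1+\sum_iw_i\Big)\big(B-\rev_\omega(p)\big)=B-\sum_i(p_i-B)w_i=\sum_i\frac{w_i}{b_i}(e^{s_i}-1-s_i),
\]
which is \eqref{eq:identity}. The last claim follows because $e^s>1+s$ for $s\ne0$.\qed

\section{Proof of Lemma~\ref{lem:plugin}}\label{app:plugin}
By Proposition~\ref{prop:price}, the function $G(\omega,\omega')=B(\omega)-\rev_\omega(g(\omega'))$ is smooth and nonnegative on $\Omega_m\times\Omega_m$, and it vanishes when $\omega'=\omega$. Its gradient in $\omega'$ therefore vanishes there too. Its Hessian in $\omega'$ is bounded on the compact set
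\[
\big\{(\omega,\omega'):\ \omega\in[-M,M]^m\times[L_0,M]^m,\ \|\omega'-\omega\|\le L_0/2\big\}\subset\Omega_m\times\Omega_m .
\]
After maximizing over $m\le N$, this bound depends only on $M$, $L_0$ and $N$. Taylor's theorem now proves the lemma when $\|\widehat\omega_t-\omega_t\|\le L_0/2$. Otherwise \eqref{eq:P} gives $\reg_t\le P\le 4PL_0^{-2}\|\widehat\omega_t-\omega_t\|^2$.\qed

\section{Proof of Proposition~\ref{prop:est}}\label{app:est}
Record the $j$th exploration period as $Z_j=(A_j,y_j)$. Here $A_j$ has one row $(x_i^\top,-p_ix_i^\top)$ for each product offered, and $y_j$ is the indicator vector of the product bought (zero if there is no sale). The records $Z_1,\dots,Z_n$ are independent, and records with the same number of products have the same law.

Some number $m$ of products occurs in at least $n/N$ records. For the analysis only, draw one more independent record $Z_0$ with $m$ products. Let $\hnu_{(0)}=\hnu$, and for $j\ge1$ let $\hnu_{(j)}$ be the estimate computed with $Z_0$ in place of $Z_j$. Then each $\hnu_{(j)}$ is independent of $Z_j$, and at least $n/N$ of them have the law of $\hnu$.

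\medskip\noindent\emph{The loss of one record.}
The negative log-likelihood of $Z_j$ is $f_j(\nu)=\log(1+\sum_ie^{u_i})-\ip{y_j}{u}$, where $u=A_j\nu$. As a function of $u$, it has gradient $q(u)-y_j$, of norm at most $\sqrt2$, and Hessian $\mathrm{diag}(q)-qq^\top$. For $\nu\in\cK$ we have $|u_i|\le2M$, so by the Cauchy--Schwarz inequality
\[
\sum_iq_iz_i^2-\Big(\sum_iq_iz_i\Big)^2\ge q_\emptyset\sum_iq_iz_i^2\ge\kappa\|z\|^2,\qquad\kappa:=\frac{e^{-2M}}{(1+Ne^{2M})^2}.
\]
Hence, whenever $\nu$ and $\nu+v$ lie in $\cK$,
\begin{equation}\label{eq:sandwich}
\ip{\nabla f_j(\nu)}{v}+\frac\kappa2\|A_jv\|^2\ \le\ f_j(\nu+v)-f_j(\nu)\ \le\ \sqrt2\,\|A_jv\| .
\end{equation}
Since $\E[y_j\mid A_j]=q(A_j\nu_0)$, we have $\E[\nabla f_j(\nu_0)]=0$. Also, for $p$ uniform on $[0,1]$, we have $\E(\alpha-p\beta)^2=\alpha^2-\alpha\beta+\beta^2/3\ge(\alpha^2+\beta^2)/16$. So the left inequality in \eqref{eq:sandwich}, taken at $\nu_0$, gives
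\begin{equation}\label{eq:risk}
\E[f_j(\nu)-f_j(\nu_0)]\ge\frac\kappa{32}\,\err(\nu)\qquad\text{for every fixed }\nu\in\cK .
\end{equation}

\medskip\noindent\emph{Leaving one record out.}
Let $\bar\nu$ minimize $F=\sum_{j=0}^nf_j$ over $\cK$, and note that $\hnu_{(j)}$ minimizes $F-f_j$. Let $S=(\sum_{j=0}^nA_j^\top A_j)^{1/2}$, with pseudo-inverse $S^\dagger$, and define the leverage scores $h_j=\|A_jS^\dagger\|_{\rm F}^2$ (Frobenius norm). Since $\ker S\subseteq\ker A_j$, we have $A_j=A_jS^\dagger S$. Thus
\[
\|A_jv\|^2\le h_j\|Sv\|^2\quad\text{for all }v,\qquad\quad\sum_{j=0}^nh_j=\mathrm{tr}(S^\dagger S^2S^\dagger)=\mathrm{rank}(S)\le2d .
\]
Fix $j$, and put $v=\hnu_{(j)}-\bar\nu$ and $\Delta_j=f_j(\hnu_{(j)})-f_j(\bar\nu)$. Then
\[
\frac\kappa2\|Sv\|^2\ \le\ F(\hnu_{(j)})-F(\bar\nu)\ \le\ \Delta_j\ \le\ \sqrt{2h_j}\,\|Sv\| .
\]
The first inequality sums the left half of \eqref{eq:sandwich} over all records and uses $\ip{\nabla F(\bar\nu)}{v}\ge0$. The second holds because $\hnu_{(j)}$ minimizes $F-f_j$. The third comes from the right half of \eqref{eq:sandwich}. Comparing the two ends gives $\|Sv\|\le2\sqrt{2h_j}/\kappa$, and so $\Delta_j\le4h_j/\kappa$. Summing over $j$,
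\begin{equation}\label{eq:loo}
\sum_{j=0}^nf_j(\hnu_{(j)})\le F(\bar\nu)+\frac{8d}\kappa\le F(\nu_0)+\frac{8d}\kappa .
\end{equation}

\medskip\noindent\emph{Taking expectations.}
Because $\hnu_{(j)}$ is independent of $Z_j$, we may apply \eqref{eq:risk} conditionally on $\hnu_{(j)}$. Together with \eqref{eq:loo}, this gives
\[
\frac nN\,\E[\err(\hnu)]\le\sum_{j=0}^n\E[\err(\hnu_{(j)})]\le\frac{32}\kappa\sum_{j=0}^n\E\big[f_j(\hnu_{(j)})-f_j(\nu_0)\big]\le\frac{256\,d}{\kappa^2}.
\]
The proposition follows with $c_2=256N/\kappa^2$.\qed

\section{Proof of Proposition~\ref{prop:tight}}
Let $x=(1,\xi_2,\dots,\xi_d)$ with independent uniform signs $\xi_i$, and let $\nu_0=(0,L_0e_1)$. Every period has $a=0$ and $b=L_0$. By \eqref{eq:identity}, a uniform price has expected regret $c_0>0$, where $c_0$ depends only on $L_0$.

Let $n$ be the number of exploration periods among the first $T$. At most $n/d$ exploitation phases have started by time $T$, and together they contain at most $(n/d)^2$ periods. Hence $T\le n+(n/d)^2$, which forces $n\ge\frac12\min\{T,d\sqrt T\}$. All other periods have nonnegative regret, so $\Regret(T)\ge\frac{c_0}2\min\{T,d\sqrt T\}$.\qed

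\end{document}
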